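\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\C}{\mathcal C}
\newcommand{\Cs}{\mathcal C^{\circ}}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Universal Explanation Selection in Abductive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In abductive learning, many assignments of concept labels may explain the same supervision, and training chooses among them.
Gao and Jiang showed that Gram matrices with identical spectra can make different choices from a common initialization.
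Their theorem concerns one constructed family, with $N/2+1$ explanations on $N$ labels.
We prove that the phenomenon is general.
If the explanations satisfy any nontrivial linear equation, such as a single exact count, or if they differ pairwise in at least three labels, then fixed Gram matrices with the same full and active spectra select \emph{every} locally stable explanation from a common ball of any prescribed radius.
Under a count constraint, a polynomial condition number suffices.
Distance three cannot be lowered to two: under a parity check, at most $N$ of the $2^{N-1}$ explanations are reachable from any state, even with adaptive Grams.
We also show that the largest number of stable explanations selectable from one initialization is $(1-o(1))2^{N-1}$.
Finally, for a suitable constraint, every nonscalar spectrum selects $2^{N-2}$ explanations from a neighborhood of the zero initialization.
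\end{abstract}

\section{Introduction}

Abductive learning (ABL) trains a perception model on labels that a reasoner infers from background knowledge and observed outcomes \citep{zhou2019}.
The inferred labels depend on the model's own predictions, so the training process helps decide what the learned concepts mean.

This matters because the knowledge rarely determines the labels.
A model can satisfy every rule through a reasoning shortcut \citep{marconato2023}, and both the geometry and the symmetries of the compatible explanations have been studied \citep{vankrieken2024,xu2026}.
\citet{gao2026} asked which explanation training selects.
In a binary model with fixed features, their routing theorem (Theorem~3 there) shows that the eigenvectors of the Gram matrix can decide the outcome while its eigenvalues stay fixed.
Appendix~\ref{app:related} reviews other related work.

That theorem is about a particular example.
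The $N=2m$ labels are grouped in pairs, and an explanation reverses at most one pair.
For each symmetric negative initialization, $m+1$ Grams with a suitably small eigenvalue and a suitably small step size select the $m+1$ explanations.
The example leaves three questions open.
For which constraints can Gram orientation select any desired explanation?
How many explanations can compete from one initialization?
How far from the identity must the Gram be?

We study these questions in the same model.
A Gram with one dominant eigenvalue makes training follow a straight segment, provided that the legal evidence increases along it.
The task is therefore to find one state from which such segments lead to all stable explanations, without being stopped by rivals on the way.
We find this state by a direct calculation when the explanations obey a linear equation, and by a combinatorial construction on the cube when they are at distance at least three.

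We obtain the following results.
\begin{itemize}
\item \textbf{Universal selection.}
For every candidate set in either class, isospectral Grams select all stable explanations from a common ball of arbitrary radius, at every admissible step size (Section~\ref{sec:universal}).
\item \textbf{A sharp distance threshold.}
The conclusion fails for a parity check, which has distance two (Section~\ref{sec:parity}).
\item \textbf{The optimal number of explanations.}
We raise the number of selectable explanations from $N/2+1$ to $(1-O(\log^2N/N))2^{N-1}$ and show that $2^{N-1}$ is unattainable (Section~\ref{sec:count}).
\item \textbf{Arbitrary spectra.}
For a suitable candidate set, any two unequal eigenvalues are enough to select $2^{N-2}$ explanations from near the origin (Section~\ref{sec:weak}).
\end{itemize}

\section{Training Dynamics and Stable Explanations}
\label{sec:model}

We use the native model of \citet{gao2026}, which builds on the posterior update of \citet{he2024}.
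The \emph{candidate set} $\C\subseteq\{\pm1\}^N$, with $|\C|\ge2$, lists the explanations compatible with the supervision.
Its members are also called \emph{legal codes}.
Which of them is the true labeling plays no role below.
Unmarked vector norms are Euclidean.

\subsection{Evidence and the update}

For logits $y\in\R^N$ and $\sigma(s)=1/(1+e^{-s})$, the legal evidence and the posterior on $\C$ are
\[
\E(y)=\sum_{c\in\C}\prod_i\sigma(c_iy_i),\qquad
q_c(y)=\frac{\prod_i\sigma(c_iy_i)}{\E(y)}.
\]
A cross-entropy step toward the posterior marginals, with Gram matrix $K\succ0$, gives
\begin{equation}
y_{t+1}=y_t+\eta KR(y_t),\qquad
R(y)=\sum_{c\in\C}q_c(y)\,c-\tanh(y/2),
\label{eq:update}
\end{equation}
where $\tanh$ acts coordinatewise.
Equivalently, $R_i=2[\Pr_q(c_i=1)-\sigma(y_i)]$.
Thus $|R_i|\le2$, and $R$ is the gradient of $\Phi=2\log\E$.
A step size $\eta>0$ is \emph{admissible} if it meets Gao and Jiang's ascent condition $\eta\lambda_{\max}(K)(N+1)<4$.

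\subsection{Endpoints and spectra}

A trajectory \emph{selects} $z\in\C$ if $z_iy_{i,t}\to+\infty$ for all $i$, that is, if $r_z(y)=\sum_ie^{-z_iy_i}$ tends to zero along it.
Let $\Cs$ be the set of legal codes that have no legal neighbor at Hamming distance one.
For $K\succ0$ and admissible $\eta$, these are exactly the locally asymptotically stable endpoints \citep[Theorem~1]{gao2026}, so we call them \emph{stable}.

The posterior sees only the projection of $y$ onto the \emph{active subspace} $S=\operatorname{span}\{c-c':c,c'\in\C\}$.
Let $P$ be the orthogonal projection onto $S$.
The \emph{active spectrum} of $K$ is the spectrum of $PKP$ restricted to $S$.
Like Gao and Jiang, we require competing Grams to agree in both their full and their active spectra.

\section{Which Explanations Can One Spectrum Select?}
\label{sec:routing}

This section shows that, for two broad classes of constraints, the answer is all stable ones.
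The proofs are in Appendices~\ref{app:tools}--\ref{app:parity}.

\subsection{A single fast direction}

Suppose $K$ is close to $vv^\top$ for a unit vector $v$.
Training then moves along $v$ for as long as $\ip{v}{R}$ stays positive.
Aiming $v$ at a code $z$ is not enough in general, because the motion stalls where a rival creates a local maximum of the evidence on the line.

A linear equation removes this obstacle.
If $\ip{\nu}{c}=\beta$ for all $c\in\C$, then
\[
\ip{\nu}{R(y)}=\beta-\ip{\nu}{\tanh(y/2)},
\]
whichever codes the posterior favors.
Start at $-s\nu$, where the predictions violate the equation, and let $v$ point almost along $\nu$, with a slight tilt toward $z$.
Repairing the violation raises the evidence faster than any rival can lower it.
By the time the repair is complete, the tilt has carried every label to its value in $z$.

Without such an equation, we let the labels change one at a time.
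Their order is chosen so that the posterior always favors a code lying ahead of the current prediction in the direction of motion.
Distance three guarantees that a suitable order exists for every target.

\subsection{Routing to every stable explanation}
\label{sec:universal}

\begin{definition}
\label{def:routable}
A candidate set is \emph{universally routable} if, for every radius $\rho>0$, there are $y_\star\in\R^N$ and $\alpha\in(0,1)$ with the following property.
For every list
\[
\lambda_1=1,\qquad \alpha\ge\lambda_2\ge\dots\ge\lambda_N>0,
\]
there are Grams $K_z$, $z\in\Cs$, with this spectrum and a common active spectrum, such that \eqref{eq:update} selects $z$ whenever
\[
\|y_0-y_\star\|\le\rho,\qquad K\succ0,\quad\|K-K_z\|_\op\le\alpha,\qquad 0<\eta<\frac4{N+1}.
\]
\end{definition}

\begin{theorem}[Universal isospectral routing]
\label{thm:main}
A candidate set $\C$ is universally routable if at least one of the following holds:
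\begin{enumerate}
\item[(a)] $\ip{\nu}{c}$ is constant on $\C$ for some $\nu\ne0$, that is, $S\ne\R^N$;
\item[(b)] distinct codes of $\C$ differ in at least three labels.
\end{enumerate}
Each of the routed trajectories satisfies $r_z(y_t)=O(1/t)$.
If (a) holds with $\nu\in\{0,\pm1\}^N$, one can take $y_\star=\pm s\nu$ with
\[
s=O(N^2\log N),\qquad 1/\alpha=O(N^{9/2}\log N),
\]
where the constants depend only on $\rho$.
\end{theorem}

Condition (a) needs only one equation, and the remaining rules are arbitrary.
It holds with $\nu\in\{0,\pm1\}^N$ as soon as the supervision includes an exact count, a revealed label, a one-hot block, or two labels forced to agree.
It therefore covers Gao and Jiang's paired family, although with different Grams and initial states from theirs.
It also covers the bag-count constraint in their CIFAR-10 experiment, all $9{,}216$ explanations of which are selectable.

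In this case the Grams are explicit.
With $M$ and $s$ as in \eqref{eq:constants}, and the sign of $\nu$ chosen so that $\ip\nu c\ge0$, one may use
\[
K_z=\alpha I+(1-\alpha)v_zv_z^\top,\qquad v_z=\frac{Mz+s\nu}{\|Mz+s\nu\|}.
\]
Since $\rho$ is arbitrary, any bounded set of initial logits becomes a common initialization set after a large enough bias is added along $-\nu$.

\subsection{Distance two is not enough}
\label{sec:parity}

At distance two every code is already stable, so one might expect Theorem~\ref{thm:main}(b) to extend to that case.
It does not, even if the Gram may change at every step.

\begin{proposition}[A parity check blocks routing]
\label{prop:parity}
Let $N\ge3$ and $\C=\{c:\prod_ic_i=1\}$.
From any $y_0\in\R^N$, at most $N$ of the $2^{N-1}$ codes can be selected, over all sequences of positive-definite Grams with admissible step sizes.
\end{proposition}

The reason is that an admissible step can change only the least confident label.
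One such change turns an illegal prediction into a legal one, which training never leaves.

\section{Same Initialization, Exponentially Many Explanations}
\label{sec:many}

We now turn to the number of selectable explanations and to the anisotropy that selection requires.
The proofs are in Appendices~\ref{app:dense} and~\ref{app:weak}.

\subsection{The largest possible number}
\label{sec:count}

No two stable codes are adjacent, so there are at most $2^{N-1}$ of them.
The only sets of that size are the parity classes, where routing fails.
Deleting a vanishing fraction of the codes is enough to restore it.

\begin{theorem}[Asymptotically optimal number of explanations]
\label{thm:count}
For all sufficiently large $N$ there is a universally routable candidate set with $\C=\Cs$ and
\[
|\C|\ge\Bigl(1-O\Bigl(\frac{\log^2N}{N}\Bigr)\Bigr)2^{N-1}.
\]
Conversely, for $N\ge3$ and any candidate set, fewer than $2^{N-1}$ stable codes can be selected from one initial state by positive-definite Grams with admissible step sizes.
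\end{theorem}

\subsection{Two unequal eigenvalues suffice}
\label{sec:weak}

The preceding constructions use a large spectral gap and confident initial predictions.
At the cost of a factor of two in the number of explanations, both can be avoided.

\begin{theorem}[Routing with any nonscalar spectrum]
\label{thm:weak}
Let $N\ge3$ and $\C=\{c:c_N=1,\ \prod_{i<N}c_i=1\}$, which consists of $2^{N-2}$ stable codes.
Fix any $\lambda_1\ge\dots\ge\lambda_N>0$ with $\lambda_1>\lambda_N$, any $\eta>0$ with $\eta\lambda_1(N+1)<4$, and any $s_0\in\R$.
There are Grams $K_z$, $z\in\C$, with this spectrum and a common active spectrum, an open neighborhood $\mathcal U$ of $s_0e_N$, and open neighborhoods $\mathcal V_z$ of $K_z$ in the positive-definite cone, such that \eqref{eq:update} selects $z$ for all $y_0\in\mathcal U$ and $K\in\mathcal V_z$.
\end{theorem}

The choice $s_0=0$ gives the zero initialization.
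The spectral hypothesis cannot be weakened, since a scalar spectrum determines the Gram.
In particular, Gao and Jiang's full spectrum $\{\alpha,1,\dots,1\}$ is allowed for every $\alpha\in(0,1)$.

The mechanism is that the parity labels initially have zero residual.
Any coupling to the revealed label then decides their signs, and the parity check reinforces that decision.

\section{Conclusion}

Under a single linear equation, or at minimum distance three, the spectrum and the initialization can be held fixed while Gram orientation selects any stable explanation.
The distance threshold is sharp, and the maximum number of competing explanations is asymptotically $2^{N-1}$.

These are existence results for fixed features and exact full-batch updates, and the Grams are designed for their targets.
They do not predict what a standard optimizer selects.
Theorem~\ref{thm:main} chooses the center of the initialization ball, and we prove polynomial bounds only in case (a).
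It remains open to classify the universally routable sets with $S=\R^N$ and distance two, and to find the smallest spectral gap that suffices under count supervision.

\section*{AI-Use Disclosure}
The results and text of this paper were produced by an AI system.
The proofs have not been checked by a proof assistant.

\section*{Reproducibility Statement}
The paper is theoretical.
Appendices~\ref{app:tools}--\ref{app:parity} contain all proofs, and none relies on a computer calculation.

\appendix

\section{Related Work}
\label{app:related}

\paragraph{Selection dynamics in ABL.}
The closest work is \citet{gao2026}, and we know of no stronger routing result for this model.
The isospectral question, the active spectrum and the stability criterion are theirs.
So is the half-evidence certificate: at minimum distance two, admissible updates cannot change a label once $\E>1/2$.
Lemma~\ref{lem:trap} below is their trapping argument with an explicit radius, and the last step of Theorem~\ref{thm:weak} is their continuity argument.
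What is new here is the control of trajectories before they are trapped.

\paragraph{Shortcuts and semantic loss.}
The function $-\log\E$ is the semantic loss of \citet{xu2018}, whose zero set is described by \citet{vankrieken2024}.
\citet{xu2026} shows that componentwise relabelings act transitively on a Boolean solution set exactly when it is an affine coset.
Theorem~\ref{thm:weak} uses this kind of symmetry to carry one trajectory to all the others.

\paragraph{Metrics and implicit bias.}
For underdetermined linear regression, \citet[Theorem~1]{gunasekar2018} identify the interpolating limit of mirror descent as a Bregman projection of the initial point, so the limit depends on the geometry.
The solutions there form an affine space, whereas ours are separate attractors that can obstruct one another.
If the metric may depend on the state, any flow with a strict Lyapunov function is a gradient flow away from its equilibria \citep{barta2012}.
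Our Grams are constant and have prescribed spectra.

\paragraph{Coding theory.}
The posterior formula \eqref{eq:parity} is the classical parity-check decoding rule of \citet{gallager1962}.
The map $\varphi$ in Appendix~\ref{app:dense} is a syndrome in the manner of \citet{hamming1950}.

\section{Proof Roadmap and Common Tools}
\label{app:tools}

\begin{center}
\begin{tabular}{lll}
\toprule
Result & Main ingredient & Proof\\
\midrule
Theorem~\ref{thm:main}(a) & Residual along the normal vector & Appendix~\ref{app:linear}\\
Theorem~\ref{thm:main}(b) & Ladders at distance three & Appendices~\ref{app:ladder-route}--\ref{app:three}\\
Proposition~\ref{prop:parity} & One label change per step & Appendix~\ref{app:obstruction}\\
Theorem~\ref{thm:count} & Ladders through a syndrome class & Appendix~\ref{app:dense}\\
Theorem~\ref{thm:weak} & Invariant plane and sign symmetry & Appendix~\ref{app:weak}\\
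\bottomrule
\end{tabular}
\end{center}

Permuting coordinates or reversing their signs conjugates \eqref{eq:update} by an orthogonal matrix and preserves both spectra.
We use such changes freely.
We may assume $\Cs\ne\emptyset$, and hence $N\ge2$.

\subsection{Ascent and trapping}

The potential can be written as
\[
\Phi(y)=2\log\sum_{c\in\C}e^{\ip cy/2}-2\sum_i\log\bigl(2\cosh(y_i/2)\bigr).
\]
The first term is convex, so $\nabla^2\Phi\succeq-\frac12I$.
If $\eta\lambda_{\max}(K)\le2$, then $\eta\|KR\|^2\le2R^\top KR$, and Taylor's formula gives
\begin{equation}
\Phi\bigl(y+u\eta KR(y)\bigr)\ge\Phi(y)+\tfrac12u\eta\,R(y)^\top KR(y),\qquad 0\le u\le1.
\label{eq:ascent}
\end{equation}

\begin{lemma}[An explicit trap]
\label{lem:trap}
Let $z\in\Cs$, $K\succ0$ and $0<\eta\lambda_{\max}(K)\le2$.
If $r_z(y_T)\le1/4$ for some $T$, then the trajectory selects $z$ and $r_z(y_t)=O(1/t)$.
\end{lemma}

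\begin{proof}
Put $a_i=e^{-z_iy_i}$, $r=\sum_ia_i$ and $V=-\log\E$.
Under independent label predictions, $z$ has probability $\prod_i(1+a_i)^{-1}\ge e^{-r}$.
Its neighbors, all illegal, have total probability $r\prod_i(1+a_i)^{-1}$.
Since $V\ge1-\E$,
\[
re^{-r}\le V\le r.
\]
By \eqref{eq:ascent}, $V\le1/4$ on every update segment after time $T$.
Where $r=1/2$ we have $V\ge\frac12e^{-1/2}>1/4$.
Hence $r<1/2$ from time $T$ on.

Let $D(c)=\{i:c_i\ne z_i\}$.
Each rival $c$ has $|D(c)|\ge2$ and $q_c\le\prod_{i\in D(c)}a_i$, so
\[
\sum_cq_c|D(c)|\le\sum_ia_i\Bigl[\prod_{j\ne i}(1+a_j)-1\Bigr]\le r(e^r-1).
\]
For $r\le1/2$ it follows that
\[
\ip zR=2\sum_i\frac{a_i}{1+a_i}-2\sum_cq_c|D(c)|
\ge2r\Bigl(\frac23-(\sqrt e-1)\Bigr)\ge\frac r{30}.
\]
Thus $\|R\|\ge V/(30\sqrt N)$, and \eqref{eq:ascent} yields $0<V_{t+1}\le V_t-\kappa V_t^2$ with $\kappa=\eta\lambda_{\min}(K)/(3600N)$.
Therefore $1/V_{t+1}\ge1/V_t+\kappa$ for $t\ge T$, and $r\le\sqrt e\,V=O(1/t)$.
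\end{proof}

\subsection{Following a segment}

Fix $\rho>0$ and set
\[
h=\log(4N)+\rho+5.
\]
Consider a segment $[y_\star,b]$ of length $\ell>0$ and unit direction $v=(b-y_\star)/\ell$.
Call it a \emph{route to $z$ with slope $\gamma>0$} if
\begin{enumerate}
\item[(R1)] $\ip v{R(y)}\ge\gamma$ for every $y$ within distance $\rho+1$ of the segment, and
\item[(R2)] $z_ib_i\ge h$ for every $i$.
\end{enumerate}
Its \emph{tolerance} is $\varepsilon=\gamma/[2\sqrt N(\ell+4)]$.

\begin{lemma}[A fast direction follows a route]
\label{lem:follow}
Given a route to $z\in\Cs$, the update \eqref{eq:update} selects $z$ whenever $\|y_0-y_\star\|\le\rho$, $0<\eta<4/(N+1)$, $K\succ0$ and $\|K-vv^\top\|_\op\le\varepsilon$.
Moreover, $r_z(y_t)=O(1/t)$.
\end{lemma}

\begin{proof}
Write $y_t=y_0+u_tv+\xi_t$, where $u_0=0$, $\xi_0=0$ and
\[
u_{t+1}=u_t+\eta\ip v{R(y_t)},\qquad
\xi_{t+1}=\xi_t+\eta(K-vv^\top)R(y_t).
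\]
Suppose $0\le u_t\le\ell$ and $\|\xi_t\|\le u_t/(\ell+4)$.
Then (R1) applies to $y_t$.
Using $\|R\|\le2\sqrt N\le N+1$, we get
\[
\eta\gamma\le u_{t+1}-u_t\le4,\qquad
\|\xi_{t+1}-\xi_t\|\le\frac{\eta\gamma}{\ell+4}\le\frac{u_{t+1}-u_t}{\ell+4}.
\]
By induction there is a first time $T$ with $u_T>\ell$, and it satisfies $u_T\le\ell+4$ and $\|\xi_T\|\le1$.
So $\|y_T-b\|\le\rho+5$, and (R2) gives $r_z(y_T)\le1/4$.

Finally, $\gamma\le2\sqrt N$ implies $\varepsilon\le1/4$, so $\eta\lambda_{\max}(K)\le\frac43\cdot\frac54<2$.
Lemma~\ref{lem:trap} applies.
\end{proof}

\begin{lemma}[From routes to isospectral Grams]
\label{lem:iso}
Suppose every $z\in\Cs$ has a route from the same point $y_\star$, with direction $v_z$ and tolerance at least $2\alpha>0$.
If $\|Pv_z\|$ does not depend on $z$, then $y_\star$ and $\alpha$ satisfy Definition~\ref{def:routable} for the radius $\rho$.
\end{lemma}

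\begin{proof}
Let $v$ be one of the directions.
Choose a symmetric $K_\star$ with the prescribed spectrum and $K_\star v=v$, so that $\|K_\star-vv^\top\|_\op\le\alpha$.
The components of $v$ and $v_z$ have equal lengths in $S$ and also in $S^\perp$.
Hence some orthogonal $Q_z$ that commutes with $P$ maps $v$ to $v_z$.
The matrix $K_z=Q_zK_\star Q_z^\top$ has the full and active spectra of $K_\star$.
If $\|K-K_z\|_\op\le\alpha$, then $\|K-v_zv_z^\top\|_\op\le2\alpha$, and Lemma~\ref{lem:follow} applies.
\end{proof}

\section{Routing under a Linear Equation}
\label{app:linear}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Rescale $\nu$ so that its nonzero entries have absolute value at least one and the common value $\ip\nu c$ is nonnegative.
Set
\begin{equation}
g=e^{-h-\rho-1},\qquad M=3h+\log\|\nu\|_1,\qquad s=\frac{8NM}{g},\qquad y_\star=-s\nu.
\label{eq:constants}
\end{equation}

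\emph{The segment.}
Fix $z\in\Cs$, and put $d_z=Mz+s\nu$ and $y(u)=y_\star+ud_z$.
The signed margins along this line are
\[
z_iy_i(u)=uM-(1-u)s\,\nu_iz_i.
\]
Let $j$ maximize $\nu_jz_j$.
The numbers $\nu_iz_i$ have nonnegative sum and are not all zero, so $\nu_jz_j\ge1$.
On $[0,1]$, coordinate $j$ has the smallest signed margin, and this margin increases from a negative value to $M>h$.
Let $u_z\in(0,1)$ be the parameter at which it equals $h$.
Then $b_z=y(u_z)$ satisfies (R2).

\emph{The slope.}
On $[y_\star,b_z]$, coordinate $j$ has signed margin at most $h$.
Each coordinate with $\nu_iz_i<0$ has signed margin at least $uM+(1-u)s\ge M$.
Let $y$ lie within distance $\rho+1$ of the segment.
Since $\ip\nu c=\ip\nu z$ for every legal $c$,
\begin{align*}
\ip\nu{R(y)}&=\ip\nu{z-\tanh(y/2)}=2\sum_i\nu_iz_i\,\sigma(-z_iy_i)\\
&\ge2\sigma(-h-\rho-1)-2\|\nu\|_1e^{\rho+1-M}
\ge g-2e^{\rho+1-3h}\ge g/2.
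\end{align*}
The last step uses $e^{2h}\ge4e^{2\rho+2}$.
As $|\ip zR|\le2N$, we obtain
\[
\ip{d_z}{R(y)}\ge sg/2-2NM=2NM.
\]
Also $\|d_z\|\le M\sqrt N+s\|\nu\|\le2s\|\nu\|$.
Thus (R1) holds for $v_z=d_z/\|d_z\|$ with $\gamma=g/(8\|\nu\|)$.
Since $\ell+4\le3s\|\nu\|$, the tolerance is at least $2\alpha$, where
\[
\alpha=\frac{g^2}{768\,N^{3/2}M\|\nu\|^2}.
\]

\emph{The active spectrum.}
The vector $(I-P)z$ is the same for all codes, and so is $\|Pz\|^2=N-\|(I-P)z\|^2$.
Because $\nu\in S^\perp$, we have $Pd_z=MPz$ and $(I-P)d_z=M(I-P)z+s\nu$.
Neither length depends on $z$, so Lemma~\ref{lem:iso} applies.

\emph{The bounds.}
For fixed $\rho$ and $\nu\in\{0,\pm1\}^N$, we have $1/g=O(N)$, $M=O(\log N)$ and $\|\nu\|^2\le N$.
These give the stated estimates for $s$ and $1/\alpha$.
\end{proof}

\section{Routing along Ladders}
\label{app:ladders}

In this appendix we identify a sign vector with its set of positive coordinates, a subset of $[N]=\{1,\dots,N\}$.
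For a vector $x$ and a set $U$, write $x(U)=\sum_{i\in U}x_i$.
Then $q_c(y)/q_z(y)=e^{y(c)-y(z)}$.

Fix a target $z$.
For $U\subsetneq z$ and $j\in z\setminus U$, the step from $U$ to $U\cup\{j\}$ is \emph{clear} if $U$ is illegal and $U\cup\{i\}$ is illegal for every $i\in z\setminus U$ with $i\le j$.
A \emph{ladder to $z$} is a chain
\[
\emptyset=U_0\subset U_1\subset\dots\subset U_k=z,\qquad U_n=U_{n-1}\cup\{j_n\},
\]
in which every step before the last is clear.
The order on $[N]$ is the same for all targets.
This is what allows the routes to share an initial point.

\subsection{Ladders give routes}
\label{app:ladder-route}

\begin{lemma}[Ladder criterion]
\label{lem:ladder}
If $\emptyset$ is illegal and every $z\in\Cs$ has a ladder, then $\C$ is universally routable.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:main}(a) we may assume $P=I$.
By Lemma~\ref{lem:iso} it then suffices to construct routes with a common initial point.
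Set $x_i=N+i$ and
\[
G(y)=\tfrac12\ip x{R(y)}=\sum_{c\in\C}q_c(y)\,x(c)-\sum_ix_i\sigma(y_i).
\]
Every legal set is nonempty and $N<x_i\le2N$, so
\begin{equation}
G(y)\ge N-2N^2\exp\bigl(\max_iy_i\bigr).
\label{eq:far}
\end{equation}

Fix $z\in\Cs$ and a ladder to it.
For $1\le n<k$ we have
\begin{equation}
c\in\C,\quad U_{n-1}\subseteq c\subseteq z\quad\Longrightarrow\quad x(c)\ge x(U_n)+1.
\label{eq:ahead}
\end{equation}
Indeed, step $n$ is clear, so $c\setminus U_{n-1}$ is either a singleton $\{i\}$ with $i>j_n$ or has at least two elements.
In both cases its weight is at least $x_{j_n}+1$.
For $n=k$, the only legal set between $U_{k-1}$ and $z$ is $z$, because $z$ is stable.

\emph{An ascending half-line.}
Let $\theta=1/(8N)$.
For a large parameter $M$, define a line with direction $x$ by
\[
Y_{j_n}(\tau)=x_{j_n}(\tau+M\theta^n)\quad(1\le n\le k),\qquad
Y_i(\tau)=x_i(\tau-M)\quad(i\notin z).
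\]
Put $\tau_z=h-M\theta^k$ and $\gamma_0=\sigma(-2Nh-\rho-2)$.
We claim that, for large $M$,
\begin{equation}
G(y)\ge\gamma_0/2\qquad\text{whenever }\tau\le\tau_z\text{ and }\|y-Y(\tau)\|\le\rho+2.
\label{eq:halfline}
\end{equation}
Below, $o(1)$ refers to $M\to\infty$ and is uniform in these $\tau$ and $y$.

If $\tau\le-2M\theta$, all coordinates of $Y(\tau)$ are at most $-NM\theta$, and \eqref{eq:far} gives $G(y)\ge N-o(1)$.
For large $M$ we have $\tau_z\le-2M\theta^{k+1}$.
Each remaining $\tau$ therefore lies in an interval $[-2M\theta^n,-2M\theta^{n+1}]$ with $1\le n\le k$.
On this interval,
\begin{align*}
Y_i&\ge NM\theta^{n-1}(1-2\theta)\ge6N^2M\theta^n &&(i\in U_{n-1}),\\
Y_i&\le-NM\le-6N^2M\theta^n &&(i\notin z),\\
Y_i&\ge-4NM\theta^n &&(i\in z),\\
Y_i&\le-NM\theta^{n+1} &&(i\in z\setminus U_n).
\end{align*}
Suppose $c$ omits an element of $U_{n-1}$ or contains an element outside $z$.
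The first three bounds give
\[
\sum_{i\in z\setminus c}Y_i-\sum_{i\in c\setminus z}Y_i\ge6N^2M\theta^n-4N^2M\theta^n=2N^2M\theta^n.
\]
Replacing $Y$ by $y$ changes the left side by at most $N(\rho+2)$, so $q_c(y)=o(1)$.
The posterior thus gives mass $1-o(1)$ to the legal sets between $U_{n-1}$ and $z$.
The second and fourth bounds give $\sigma(y_i)=o(1)$ for all $i\notin U_n$.

If $n<k$, these facts and \eqref{eq:ahead} give $G(y)\ge1-o(1)$.
If $n=k$, the posterior concentrates on $z$, and $\tau\le\tau_z$ gives $y_{j_k}\le2Nh+\rho+2$.
Hence
\[
G(y)\ge\sum_{i\in z}x_i\sigma(-y_i)-o(1)\ge\gamma_0-o(1).
\]
This proves \eqref{eq:halfline}.
Fix such an $M$, with $M\ge h$ and $\tau_z\le0$.
The point $b_z=Y(\tau_z)$ then satisfies (R2).

\emph{A common initial point.}
With all the points $b_z$ fixed, let $y_\star=-sx$ for a large $s$.
A point of $[y_\star,b_z]$ has the form $(1-u)b_z-usx$ with $0\le u\le1$.
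If $u\|b_z\|\le1$, it is within distance one of $b_z-usx=Y(\tau_z-us)$, so \eqref{eq:halfline} covers its $(\rho+1)$-neighborhood.
Otherwise each of its coordinates is at most $\|b_z\|-sN/\|b_z\|$.
For large $s$, \eqref{eq:far} then gives $G\ge\gamma_0/2$ on that neighborhood.

Thus $\ip xR\ge\gamma_0$ within distance $\rho+1$ of the whole segment.
As $s\to\infty$, the direction of the segment tends to $x/\|x\|$, while $\|R\|\le2\sqrt N$.
So (R1) holds with $\gamma=\gamma_0/(2\|x\|)$ for all large $s$.
There are finitely many targets, so one $s$ serves them all.
\end{proof}

\subsection{Ladders at distance three}
\label{app:three}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Reverse coordinate signs so that $\emptyset$ is illegal.
Two singletons are at distance two, so at most one singleton is legal.
If there is one, permute coordinates to make it $\{N\}$.
By Lemma~\ref{lem:ladder}, it suffices to build a ladder to each $z\in\C$.

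Call a legal proper subset of $z$ an \emph{obstacle}.
An obstacle has at most $|z|-3$ elements.
Given $U\subsetneq z$, list $z\setminus U$ as $i_1<i_2<\cdots$.
Write $[ab\cdots]$ for the statement that $U\cup\{i_a,i_b,\dots\}$ is an obstacle, and regard it as false if one of these elements does not exist.
Call $U$ \emph{good} if it is not an obstacle, $[1]$ is false, and $[3]$ and $[12]$ are not both true.

The empty set is good.
The only possible singleton obstacle is $\{N\}$.
If it is one, then $|z|\ge4$, so $N$ is neither the first nor the third element of $z$.

We show that every good $U$ with $|z\setminus U|\ge2$ has a clear step to a good set.
If $|z\setminus U|\le3$, no proper superset of $U$ is an obstacle, and any step works.
Suppose $|z\setminus U|\ge4$.
With all brackets referring to $U$, the definitions give the following conditions.
\begin{center}
\begin{tabular}{lll}
\toprule
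Added & Step is clear if these are false & New set is good if these are false\\
\midrule
$i_1$ & $[1]$ & $[1]$,\quad $[12]$,\quad $[14]\wedge[123]$\\
$i_2$ & $[1]$,\quad $[2]$ & $[2]$,\quad $[12]$,\quad $[24]\wedge[123]$\\
$i_3$ & $[1]$,\quad $[2]$,\quad $[3]$ & $[3]$,\quad $[13]$,\quad $[34]\wedge[123]$\\
\bottomrule
\end{tabular}
\end{center}
We know that $[1]$ is false and that distinct obstacles are at distance at least three.
\begin{itemize}
\item If $[12]$ holds, then $[3]$ is false because $U$ is good, and $[2]$, $[13]$ and $[123]$ are false by distance. Add $i_3$.
\item If $[12]$ is false and both $[14]$ and $[123]$ hold, then $[123]$ excludes $[2]$ and $[14]$ excludes $[24]$. Add $i_2$.
\item Otherwise $[12]$ and $[14]\wedge[123]$ are both false. Add $i_1$.
\end{itemize}
Repeat until one element of $z$ remains, and add it in the last step.
\end{proof}

\subsection{A routable set of nearly maximal size}
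\label{app:dense}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
\emph{Construction.}
Let $k$ be the largest integer with $k+3k^22^k\le N$.
For large $N$ we have $k\ge2$ and $2^{-k}=O(\log^2N/N)$.
Let $B$ consist of the $k$ largest coordinates.
Below $B$, choose disjoint intervals $J_1,\dots,J_k$ of length $3k2^k$, with $J_{n+1}$ entirely below $J_n$.
Choose $\varphi:[N]\to\mathbb F_2^k$ that takes each value exactly $3k$ times on each $J_n$, and write $\varphi(U)=\sum_{i\in U}\varphi(i)$.
Let $\C$ consist of the sets $z$ of even size such that
\begin{enumerate}
\item[(i)] $z\cap B\ne\emptyset$,
\item[(ii)] $\varphi(z)\ne0$, and
\item[(iii)] for each $n$, every value in $\mathbb F_2^k$ equals $\varphi(i)$ for some $i\in z\cap J_n$.
\end{enumerate}
All codes are even, so $\C=\Cs$.

\emph{Size.}
Draw an even set uniformly.
Its indicators on any proper subset of $[N]$ are independent fair bits.
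So (i) fails with probability $2^{-k}$, and (iii) fails with probability at most $k2^k2^{-3k}\le2^{-k}$.
The even sets form a vector space over $\mathbb F_2$.
On it $\varphi$ is linear, and it is onto because pairs in $J_1$ already give every value.
Hence (ii) fails with probability $2^{-k}$.
Altogether $|\C|\ge(1-3\cdot2^{-k})2^{N-1}$.

\emph{Ladders.}
Let $z\in\C$ and $z\cap B=\{j_1,\dots,j_p\}$, so $1\le p\le k$.
By (iii), we can choose $i_n\in z\cap J_n$ with
\[
\varphi(i_1)=\varphi(z)+\varphi(j_1),\qquad \varphi(i_n)=\varphi(j_n)\quad(2\le n\le p).
\]
Put $W_0=z$ and $W_n=W_{n-1}\setminus\{i_n,j_n\}$.
For $n\ge1$, the set $W_n$ is even and $\varphi(W_n)=0$, so it is illegal.
Also $W_p\cap B=\emptyset$.

Starting from $\emptyset$, add the elements of $W_p$ in any order.
These steps are clear, since every set to be tested misses $B$.
Then, for $n=p,\dots,1$, add $j_n$ followed by $i_n$.
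Adding $j_n$ is clear, because $W_n$ is illegal and its one-element extensions are odd.
The set $W_n\cup\{j_n\}$ is odd, and $i_n$ is the smallest element of $z$ missing from it.
For $n\ge2$, adding $i_n$ gives the illegal set $W_{n-1}$, so this step is clear.
For $n=1$ it is the last step.
Lemma~\ref{lem:ladder} now shows that $\C$ is universally routable.

\emph{Upper bound.}
For any candidate set, each of the $N2^{N-1}$ edges of the cube meets $\Cs$ at most once.
So $|\Cs|\le2^{N-1}$, and equality means that every edge meets $\Cs$ exactly once.
The cube is connected, so in that case $\Cs$ is a parity class.
Every other vertex is then adjacent to a stable code and is illegal.
After a sign reversal if necessary, Proposition~\ref{prop:parity} allows at most $N<2^{N-1}$ selected codes.
\end{proof}

\section{Parity Constraints}
\label{app:parity}

We return to sign vectors.
For the constraint $\prod_ic_i=1$, put $\omega_i=\tanh(y_i/2)$ and $\pi_i=\prod_{j\ne i}\omega_j$.
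The indicator of legality is $(1+\prod_ic_i)/2$.
Taking expectations under independent labels gives $\E=(1+\prod_i\omega_i)/2$ and the posterior means $(\omega_i+\pi_i)/(1+\omega_i\pi_i)$.
By the addition formula for $\tanh$,
\begin{equation}
R_i=\frac{\pi_i(1-\omega_i^2)}{1+\omega_i\pi_i}
=\tanh\bigl(y_i/2+\operatorname{artanh}\pi_i\bigr)-\tanh(y_i/2).
\label{eq:parity}
\end{equation}

\subsection{The obstruction}
\label{app:obstruction}

\begin{proof}[Proof of Proposition~\ref{prop:parity}]
Let $\mu$ be the second smallest of $|y_1|,\dots,|y_N|$, counted with multiplicity.
Then $|\pi_i|\le\tanh(\mu/2)$ for all $i$.
Since $\tanh$ is $1$-Lipschitz, \eqref{eq:parity} gives $|R_i|\le\mu/2$.
If $\mu=0$, the state is fixed and selects nothing.
Otherwise every admissible step has length
\[
\|\eta KR\|<\frac4{N+1}\cdot\frac{\sqrt N\mu}2\le\mu.
\]
Thus all coordinates, except possibly one of smallest absolute value, keep their strict signs.
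There are three kinds of state with $\mu>0$.

If $\prod_iy_i>0$, then $\E>1/2$, and this persists by \eqref{eq:ascent}.
A single coordinate that vanished or changed sign would give $\E\le1/2$.
The signs therefore never change, and only $\operatorname{sign}(y)$ can be selected.

If exactly one coordinate is zero, then $\E=1/2$ and $R\ne0$.
The next iterate has $\E>1/2$ and retains the other $N-1$ signs.
Only the unique legal completion of those signs can be selected.

If $\prod_iy_i<0$, let $w=\operatorname{sign}(y)$.
To select a code, the trajectory must leave the open orthant of $w$.
Its first iterate outside that orthant retains $N-1$ of the signs of $w$, so it is of one of the two preceding kinds.
The selected code is therefore one of the $N$ neighbors of $w$.
\end{proof}

\subsection{Parity with one revealed label}
\label{app:weak}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Let $f=(1,\dots,1,0)/\sqrt{N-1}$.
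Choose a symmetric $K_\star$ with the prescribed spectrum such that $e_N+f$ has eigenvalue $\lambda_1$ and $e_N-f$ has eigenvalue $\lambda_N$.
Put $\kappa_\pm=(\lambda_1\pm\lambda_N)/2$, so $\kappa_+>\kappa_->0$.

The evidence is $\sigma(y_N)$ times the parity evidence of the first $N-1$ coordinates.
By \eqref{eq:parity},
\[
R(ue_N+wf)=2\sigma(-u)\,e_N+\psi(w)\,f
\]
for a function $\psi$ with $\psi(w)\ge0$ when $w\ge0$.
The plane spanned by $e_N$ and $f$ is therefore invariant, and on it
\begin{align*}
u_{t+1}-u_t&=\eta\bigl[2\kappa_+\sigma(-u_t)+\kappa_-\psi(w_t)\bigr],\\
w_{t+1}-w_t&=\eta\bigl[2\kappa_-\sigma(-u_t)+\kappa_+\psi(w_t)\bigr].
\end{align*}
From $(u_0,w_0)=(s_0,0)$, both sequences increase.
If $u_t$ were bounded, its increments would be bounded below by a positive constant, which is impossible.
So $u_t\to\infty$.
Since $w_{t+1}-w_t\ge(\kappa_-/\kappa_+)(u_{t+1}-u_t)$, also $w_t\to\infty$.
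Hence $K_\star$ selects $\one_N$ from $s_0e_N$.

For $z\in\C$, the matrix $D_z=\operatorname{diag}(z)$ permutes $\C$.
It thus preserves $S$ and satisfies $R(D_zy)=D_zR(y)$.
It also fixes $s_0e_N$.
Consequently $K_z=D_zK_\star D_z$ has the full and active spectra of $K_\star$ and selects $z$ from $s_0e_N$.

Choose a time $T$ at which each of these trajectories has $r_z(y_T)<1/4$.
The iterate $y_T$ is continuous in $(y_0,K)$.
So this inequality and $\eta\lambda_{\max}(K)<2$ hold on a product neighborhood $\mathcal U_z\times\mathcal V_z$ of $(s_0e_N,K_z)$.
Lemma~\ref{lem:trap} completes the proof with $\mathcal U=\bigcap_z\mathcal U_z$.
\end{proof}

\end{document}
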